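# How Much Does Width Cost? A Square-Root Law for Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The intrinsic dimension of a task is the smallest $d$ for which a random $d$-dimensional slice of a network's parameter space contains a good solution. It is usually regarded as nearly independent of the size of the network. We compute it for ReLU networks of finite width $n$ on $p$-dimensional spherical inputs, without linearizing the network.

For two layers and an arbitrary target, we determine the smallest risk in the slice up to $o(1)$. Low-degree polynomials are fitted at no cost. The remainder solves an explicit convex problem with a Barron-type penalty, whose strength is set by $d/\sqrt{np}$. At every fixed depth, the slice does no better than a polynomial kernel until $d$ reaches $\sqrt{np}$, up to a logarithm. Beyond this scale, at small output scale, it contains every target made of boundedly many neurons. Intrinsic dimension therefore grows like the square root of the width until it reaches the cost of a kernel solution.

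Finally, we exhibit tasks for which the slice contains a solution once $d\gg\sqrt{np}$, while the threshold for reaching one without exceeding the initial risk is $d=(1+o(1))n$.

## 1 Introduction

Li et al. (2018) trained networks inside random affine subspaces of parameter space. A few hundred directions often sufficed, and this number changed little when the network was enlarged. Anonymous (2026) proposes an explanation at infinite width: a layer-wise Gaussian projection of dimension about $\varepsilon^{-2}\log N$ preserves the entries of the neural tangent kernel (NTK) on $N$ inputs. That paper leaves finite width open. It also observes that kernel accuracy does not determine the dimension at which a given task is solved.

This leaves the basic question. Given a task and a finite network, what is the best risk in a random $d$-dimensional subspace? In particular, can a small subspace contain learned features, or only kernel predictors?

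**Our approach.** We analyze all networks in the subspace at once. The subspace can reproduce any prescribed update $v$, but adds noise of size about $|v|/\sqrt d$ to every weight. Building one useful neuron takes an update with $|v|^2\asymp\sqrt{np}$, which suggests the scale of the answer. The main work is to prove that no other point of this nonconvex family does better.

### 1.1 Our Contributions

Theorem 4.1 gives the optimal risk of a two-layer network for every target, with exact constants. For a single-neuron target at small output scale, it equals
$$\frac{\nu^2}{1+d^2/(4D)}+o(1),$$
where $D$ is the parameter count and $\nu$ is explicit. Theorem 4.3 establishes the threshold $\sqrt{np}$ at every fixed depth. Its lower bound applies to every training algorithm and sample size. Theorem 4.5 shows that containing a solution and having a descent path to it can require almost quadratically different dimensions.

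## 2 Related Work

**Intrinsic dimension.** Larsen et al. (2022) bound the threshold through the Gaussian width of a sublevel set and evaluate the bound for quadratic wells. Cheng et al. (2026) treat convex target sets and refine the quadratic prediction. Zhang (2026) obtains approximation rates for affine parameterizations that are designed rather than random. Gressmann et al. (2020) report benefits from projecting parts of a network separately. To our knowledge, no exact risk curve was known for a nonlinear finite-width network in a random subspace.

**Kernels and learned features.** Ghorbani et al. (2021) show that linearized networks in high dimension fit only low-degree polynomials. Yehudai & Shamir (2019) show that random features cannot efficiently fit one neuron. We prove a polynomial barrier when all layers move arbitrarily far within the subspace, and locate where it ends. Our penalty is a variant of the norms of Barron (1993) and Bach (2017).

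**Specialized neurons.** Rubin et al. (2025) use large-deviation calculations and scaling heuristics to study rare networks that align with a target under a Gaussian prior. In a two-layer example they predict about $\sqrt{n/p}$ specialized neurons. Our construction has the same structure. The proofs also use Maurey's sampling argument (Pisier, 1981) and the energy increment of Frieze & Kannan (1999).

## 3 Background and Preliminaries

The input $x$ is uniform on $\mathbb S^{p-1}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb S^{p-1})$, and $|\cdot|$ for Euclidean and Frobenius norms.

**The network.** Let $\sigma(r)=\sqrt2\max(r,0)$. At fixed depth $L\ge2$ and width $n$, set
$$h_0=x,\qquad h_\ell=n^{-1/2}\sigma(W_\ell h_{\ell-1}),\qquad F_\theta=a^\top h_{L-1},\qquad f_\theta=\alpha F_\theta .$$
The initialization $\theta_0$ has i.i.d. $\mathcal N(0,1)$ entries. The output scale $\alpha\in(0,1]$ is arbitrary. The NTK scale is $\alpha=1$, and the mean-field scale is $\alpha=n^{-1/2}$.

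**The kernel.** Let
$$\kappa(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)\,r}{\pi},$$
and write its $(L-1)$-fold composition as $\kappa_L(r)=\sum_s b_sr^s$. The $b_s$ are nonnegative and sum to one. For $L=2$, $b_s>0$ exactly when $s=1$ or $s$ is even. For $L\ge3$, all are positive. Let $H_s$ be the space of spherical harmonics of degree $s$.

### 3.1 Problem Formulation

We use the layer-wise subspace of Anonymous (2026). With $m=d/L$, layer $\ell$ has parameters
$$\theta_0^{(\ell)}+G^{(\ell)}\phi^{(\ell)},\qquad \phi^{(\ell)}\in\mathbb R^m,$$
where the $G^{(\ell)}$ are independent standard Gaussian matrices.

**Definition 3.1.** For a deterministic target $y$, let
$$R(\phi)=\|f_{\theta(\phi)}-y\|^2,\qquad R_d^*=\inf_\phi R(\phi).$$
The *intrinsic dimension* $d^*(\varepsilon)$ is the least multiple $d$ of $L$ with $\mathbb P(R_d^*\le\varepsilon)\ge1/2$.

Limits are taken as $p\to\infty$, and $n,d,\alpha,y$ may depend on $p$. Our main hypothesis is that, for a fixed integer $k\ge1$ and fixed $C,\delta>0$,
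$$n\le p^C,\qquad \|y\|\le C,\qquad p^{k+\delta}\le d\le p^{k+1-\delta}.\tag{H}$$
Define
$$\tau=\frac{m}{\sqrt{np}},\qquad \nu^2=\sum_{s>k}b_s,\qquad V=\bigoplus_{s\le k,\ b_s>0}H_s,$$
and let $Q$ be the orthogonal projection onto $V^\perp$.

## 4 A Finite-Width Theory

### 4.1 Main Result: The Exact Risk

Let $S(r)=\mathbb E\,\sigma(r+\xi)$ with $\xi\sim\mathcal N(0,1)$. For $z\in\mathbb R^p\setminus\{0\}$, define the *smoothed neuron*
$$\psi_z(x)=\frac{\sqrt p}{|z|}\,S(z\cdot x).$$
It tends to $\sigma(\sqrt p\,e\cdot x)$ as $z\to\infty$ along a unit vector $e$. Let $\mathcal B$ be the closed convex hull of the functions $\pm Q\psi_z$, and put
$$\|f\|_{\mathcal B}=\inf\{c>0:f\in c\mathcal B\},\qquad \|g\|_*=\sup_z|\langle g,Q\psi_z\rangle|.$$

**Theorem 4.1 (Exact risk).** *Let $L=2$, assume* (H)*, and let $\tau=O(1)$. Then $R_d^*=J+o_{\mathbb P}(1)$, where*
$$J=\min_f\left\{\|Qy-f\|^2+\nu^2\Big(\alpha+\frac{\|f\|_{\mathcal B}}{\tau}\Big)^2\right\}.$$

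The component of $y$ in $V$ costs nothing. A vanishing fraction of the neurons produces $f$. The penalty is the noise produced by all the others, which the subspace cannot cancel.

**Corollary 4.2 (One neuron).** *In Theorem 4.1, let $y=\sigma(\sqrt p\,e\cdot x)$ with $|e|=1$. Then*
$$R_d^*=o_{\mathbb P}(1)+\nu^2\begin{cases}1+\alpha^2,&\tau\le\alpha,\\[2pt] \dfrac{(1+\alpha\tau)^2}{1+\tau^2},&\tau\ge\alpha.\end{cases}$$
*In particular, if $\alpha\to0$, $p^{k+\delta}\le\sqrt{np}\le p^{k+1-\delta}$, and $\varepsilon\in(0,\nu^2)$ is fixed, then*
$$d^*(\varepsilon)=(2+o(1))\sqrt{np}\,\sqrt{\nu^2/\varepsilon-1}.$$

### 4.2 The Critical Dimension at Every Depth

Call $y$ *sparse* if for every $\eta>0$ there is an $M$ such that, for all large $p$, $y$ is within $\eta$ of a sum $\sum_{i\le M}c_i\sigma(\sqrt p\,e_i\cdot x)$ with $|e_i|=1$ and $|c_i|\le M$.

**Theorem 4.3 (Square-root law).** *Fix $L\ge2$.*

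*(i) Assume* (H) *and $\tau\log n\to0$. Then*
$$R_d^*\ge\|Qy\|^2+\alpha^2\nu^2-o_{\mathbb P}(1).$$
*If also $\alpha\to0$, then $R_d^*=\|Qy\|^2+o_{\mathbb P}(1)$.*

*(ii) If $\tau\to\infty$, $n/p\to\infty$, $\alpha\to0$, and $y$ is sparse, then $R_d^*=o_{\mathbb P}(1)$.*

A *global* subspace uses one Gaussian matrix with $d$ columns for all parameters. It lies inside a layer-wise subspace with $m=d$, so the lower bound in (i) holds for it too.

Let $Y_{s,e}$ be the unit-norm zonal harmonic of degree $s$ about $e$.

**Corollary 4.4.** *Let $y=Y_{s,e}$ with $s\ge2$ even. Let $n=p^{\gamma+o(1)}$ with $\gamma>1$, and let $\alpha\to0$. For every fixed $L\ge2$ and $\varepsilon\in(0,1)$,*
$$d^*(\varepsilon)=p^{o(1)}\min\{\sqrt{np},\,p^s\}.$$

### 4.3 Containing a Solution and Reaching It

Let $R_d^{\rm conn}$ be the infimum of $R$ over the path component of $\phi=0$ in $\{R\le R(0)\}$. Population gradient flow never goes below this value.

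**Theorem 4.5 (Connectivity threshold).** *Let $L=2$ and $\alpha=1$, and initialize the readout $a$ at zero. Let $y=Y_{s,e}$ with $s$ even, and let $n=p^{\gamma+o(1)}$ with $1<\gamma<s/2$. Fix $\varepsilon\in(0,1)$. The following limits hold in probability.*

*(a) In a global subspace, $R_d^*\to0$ if $d/\sqrt{np}\to\infty$.*

*(b) In a global subspace, $R_d^{\rm conn}\to1$ if $d\le(1-\varepsilon)n$, and $R_d^{\rm conn}\to0$ if $d\ge(1+\varepsilon)n$.*

*(c) In a layer-wise subspace, $R_d^{\rm conn}\to0$ if $d/\sqrt{np}\to\infty$.*

Thus for $\sqrt{np}\ll d\le(1-\varepsilon)n$, a global subspace contains an almost perfect network, while gradient flow stays at the trivial risk for all time.

## 5 Conclusion

Intrinsic dimension is the smaller of two costs in these examples: a kernel cost independent of width, and a cost $\sqrt{np}$ for building neurons. A value measured by descent can be much larger still.

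The results assume spherical inputs, bias-free ReLU networks and squared loss. Three questions remain open: the exact constant for $L\ge3$, the boundary cases $d\asymp p^k$, and whether gradient flow finds the paths of Theorem 4.5 when they exist.

## A Theoretical Analysis: Upper Bounds

### A.1 Notation and Setup

Constants $c,C$ do not depend on $p$. When (H) holds and $\tau=O(1)$, we have $n\ge cd^2/p$. Hence $n/p\to\infty$ and
$$d\le Cp^{-\delta}\min(n,p^{k+1}).\tag{1}$$

We use the following standard facts (Ledoux, 2001; Davidson & Szarek, 2001).

- A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$. It exceeds its mean by $\Lambda\sqrt{2t}$ with probability at most $e^{-t}$.
- The $\sqrt{2t}$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-e^{-t}$ (isoperimetry).
- For $i\ge j$, the singular values of an $i\times j$ standard Gaussian matrix lie within $\sqrt j+\sqrt{2t}$ of $\sqrt i$ with probability at least $1-2e^{-t}$.
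- A $\Lambda$-Lipschitz function on $\mathbb S^{p-1}$ has variance at most $\Lambda^2/(p-1)$ (Poincaré).

We also use standard facts on harmonics (see Ghorbani et al., 2021). The dimensions $N_s=\dim H_s$ increase with $s$, and $N_s\asymp p^s$ for fixed $s$. The function $Y_{s,e}$ is a polynomial in $\sqrt p\,e\cdot x$ with bounded coefficients and the parity of $s$. It satisfies $\langle Y_{s,e},Y_{s,e'}\rangle=Y_{s,e}(e')/\sqrt{N_s}$.

The operator $K$ with kernel $\kappa_L(x\cdot x')$ has trace one. It acts on $H_s$ as a scalar $\mu_s$, with $\mu_sN_s\to b_s$. For $L=2$, neither $K$ nor $\sigma(w\cdot x)$ nor $\psi_z$ has components of odd degree $s\ge3$. Consequently,
$$\|QK\|_{\rm op}\le Cp^{-k-1},\qquad \operatorname{tr}(QK)\to\nu^2,\qquad \|(K|_V)^{-1}\|_{\rm op}\le Cp^k.\tag{2}$$
Since $S'$ and $S''$ are bounded and $V$ contains the affine functions,
$$\|Q\psi_z\|\le C\min(1,|z|/\sqrt p).\tag{3}$$

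For given hidden weights, define $Tg=\mathbb E_x[g(x)h_{L-1}(x)]$ and $\widehat K=T^*T$. Then $F_\theta=T^*a$ and $\|T\|_{\rm HS}^2=\mathbb E_x|h_{L-1}|^2$.

**Lemma A.1.** *(a) For i.i.d. standard Gaussian weights,*
$$\mathbb E\|\widehat K-K\|_{\rm HS}^2+\mathbb E(\operatorname{tr}\widehat K-1)^2\le C/n.$$

*(b) Let $A$ be a random operator such that $\mathbb EA^*A$ commutes with rotations. If $g\perp H_0,\dots,H_{s-1}$, then*
$$\mathbb E\|Ag\|^2\le\|g\|^2\,\mathbb E\|A\|_{\rm HS}^2/N_s.$$
*This applies to $A=T$ and $A=\widehat K-K$.*

*Proof.* (a) Let $\Sigma_\ell$ be the Gram matrix of $h_\ell(x),h_\ell(x')$. Given the earlier layers, its entries have variance at most $C|\Sigma_{\ell-1}|^2/n$. Its conditional mean keeps the diagonal $q,q'$ of $\Sigma_{\ell-1}$ and replaces the off-diagonal entry $b$ by $r\kappa(b/r)$, where $r=\sqrt{qq'}$.

The function $\kappa$ is $1$-Lipschitz and bounded by one, so for $|\bar b|\le1$,
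$$|r\kappa(b/r)-\kappa(\bar b)|\le2|r-1|+|b-\bar b|.$$
Also $|r-1|\le\max(|q-1|,|q'-1|)$. By induction, $\Sigma_\ell$ has mean squared distance at most $C/n$ from its infinite-width value. Integrate over $x,x'$.

(b) By Schur's lemma, $\mathbb EA^*A$ is a scalar on each $H_j$. That scalar is at most its trace divided by $N_j$. □

**Lemma A.2 (Steering).** *Let $G$ be standard Gaussian with $m$ columns, and let $v$ be independent of $G$. There is a $\phi$ such that*
$$G\phi=\Big(1+\frac{\zeta}{\sqrt m}\Big)v+\frac{|v|}{\sqrt m}Z,$$
*where, conditionally on $v$, $Z$ is standard Gaussian and $\mathbb E\zeta^2\le C$.*

*Proof.* Assume $v\ne0$. Put $\hat v=v/|v|$, $q=G^\top\hat v$, and $\phi=|v|q/(\sqrt m|q|)$. Then $Gq/|q|=|q|\hat v+Z'$, where $Z'$ is standard Gaussian on $v^\perp$. With an auxiliary independent $\xi\sim\mathcal N(0,1)$, take $Z=Z'+\xi\hat v$ and $\zeta=|q|-\sqrt m-\xi$. □

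The network is linear in its readout, which gives the following consequence.

**Readout rule.** Suppose $m\to\infty$ readout columns are independent of $(T,v)$. If $\|T\|_{\rm HS}$ and $\|T^*v\|$ are $O_{\mathbb P}(1)$ and $|v|^2=o_{\mathbb P}(m)$, these columns can add $T^*v+o_{\mathbb P}(1)$ to the output. The output scale is irrelevant because $\phi$ can be rescaled.

### A.2 The Upper Bound in Theorem 4.1

The objective defining $J$ is convex, coercive and lower semicontinuous, so it has a minimizer $f_*$. Put $B=\|f_*\|_{\mathcal B}$ and $\lambda_*=\alpha+B/\tau$. Comparison with $f=0$ shows that $J$, $\lambda_*$ and $B$ are bounded. Fix a small $\eta>0$.

Reserve $m_0=\lceil mp^{-\delta/3}\rceil$ columns in each layer, and set $m'=m-m_0$. Also reserve a set $I_0$ of $n_0=\lceil np^{-\delta/3}\rceil$ neurons.

**Step 1: choosing the neurons.** Suppose first that $B>\eta$. By (3), sampling from a convex combination gives $M=M(\eta)$, signs $\varsigma_i$, and vectors $z_i$ with
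$$\Big\|f_*-\frac BM\sum_{i\le M}\varsigma_iQ\psi_{z_i}\Big\|\le C\eta .$$
We may assume $\eta\le|z_i|/\sqrt p\le1/\eta$. Indeed, rescaling a vector into this range changes $Q\psi_z$ by at most $C\eta$. This follows from (3) at the lower end and from $|S-\sigma|\le C$ at the upper end.

Put $\beta^2=1-\alpha/\lambda_*$. Then $\beta^2m=B\sqrt{np}/\lambda_*\gg p$. After changing each $|z_i|$ by a factor $1+o(1)$, we may assume that
$$n_i=\frac{\beta^2m'}{M|z_i|^2}$$
is an integer. Choose disjoint groups of $n_i$ neurons outside $I_0$. Their total size is $O(m/p)=o(n)$.

**Step 2: steering.** Define a shift that equals $z_i$ on the incoming weights and $\varsigma_i|z_i|$ on the readout weight of each neuron in group $i$, and is zero elsewhere. Its norm in each layer is $\beta\sqrt{m'}$.

Apply Lemma A.2 in each layer, using $m'$ columns, to this shift divided by $\sqrt{1-\beta^2}$. By homogeneity, the output is $\lambda_*F$, where the weights of $F$ are
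$$\text{shift}+\big(\sqrt{1-\beta^2}\,\theta_0+\beta Z\big)+\text{error}.$$
The middle term is standard Gaussian. The error has norm $O_{\mathbb P}(1)$ and is supported on the groups, whose weights have total norm $O_{\mathbb P}(\sqrt m)$. It changes $F$ by $O_{\mathbb P}(\sqrt{m/(np)})=o_{\mathbb P}(1)$, so we omit it.

The groups contribute to $\lambda_*F$ a sum of independent terms, with total variance $O(m/n)$ and mean
$$\frac{\lambda_*}{\sqrt n}\sum_i n_i\varsigma_i|z_i|S(z_i\cdot x)=\frac{m'}m\cdot\frac BM\sum_i\varsigma_i\psi_{z_i}.$$
The neurons in $I_0$ contribute $o_{\mathbb P}(1)$.

The remaining neurons contribute $\lambda_*F_0$, where $F_0$ is a Gaussian-weight network on $(1-o(1))n$ neurons. Given its hidden weights, $\|QF_0\|^2$ has mean $\operatorname{tr}(Q\widehat K)$ and variance $2\|Q\widehat KQ\|_{\rm HS}^2$, with $\widehat K$ its empirical kernel. Lemma A.1, (2), and $\dim V=o(n)$ give $\|QF_0\|^2\to\nu^2$ in probability. By (2), the inner product of $QF_0$ with any deterministic function of bounded norm is $o_{\mathbb P}(1)$.

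Thus the output $f_1$ of the neurons outside $I_0$ satisfies
$$\|f_1\|=O_{\mathbb P}(1),\qquad \|Q(f_1-y)\|^2\le J+C\eta+o_{\mathbb P}(1).\tag{4}$$
If $B\le\eta$, then $\|f_*\|\le C\eta$, and (4) holds with no shift and with $\alpha$ in place of $\lambda_*$.

**Step 3: fitting the polynomial part.** Let $q=(I-Q)(y-f_1)\in V$. It is independent of the normalized weights $(w_j)_{j\in I_0}$, which are standard Gaussian. Define
$$v_j=\frac{\sqrt n}{n_0}\langle K^{-1}q,\sigma(w_j\cdot x)\rangle\quad(j\in I_0),$$
and $v_j=0$ otherwise.

Given $q$, the function $T^*v$ is an average of $n_0$ independent terms with mean $q$. By homogeneity in $w_j$ and (2), its variance is at most
$$C\langle q,K^{-1}q\rangle/n_0\le Cp^k\|q\|^2/n_0=o_{\mathbb P}(1).$$
Also $|v|^2=O_{\mathbb P}(p^kn/n_0)=o_{\mathbb P}(m_0)$. The reserved readout columns therefore add $q+o_{\mathbb P}(1)$ to the output. By (4), $R_d^*\le J+C\eta+o_{\mathbb P}(1)$. Let $\eta\to0$. □

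### A.3 The Upper Bounds in Theorem 4.3

**Part (i).** Leave the hidden layers at initialization. Take $q=(I-Q)y$ and $v=TK^{-1}q$. Applying Lemma A.1 to each harmonic component gives
$$\mathbb E|v|^2\le Cp^k,\qquad \mathbb E\|T^*v-q\|^2\le Cp^k/n.$$
The initial output is $O_{\mathbb P}(\alpha)$. When $\alpha\to0$, the readout rule therefore produces $q+o_{\mathbb P}(1)$.

**Part (ii).** It suffices to produce $\sum_{i\le M}c_i\sigma(\sqrt p\,e_i\cdot x)$ for fixed $M$. Leave the first $L-2$ layers at initialization. There are vectors $v_i$, depending only on these layers, with
$$|v_i|=O_{\mathbb P}(\sqrt p),\qquad \|v_i\cdot h_{L-2}-\sqrt p\,e_i\cdot x\|=O_{\mathbb P}(\sqrt{p/n}).$$
For $L=2$, take $v_i=\sqrt p\,e_i$. For $L\ge3$, use the construction in part (i) at depth $L-1$ with a linear $q$.

Let $\Gamma=(n/p)^{1/4}\to\infty$. Steer $W_{L-1}$ by the update with rows $\Gamma v_i$ for $i\le M$ and zero elsewhere. The noise level is $O_{\mathbb P}(\tau^{-1/2})$. Hence $\|T\|_{\rm HS}=O_{\mathbb P}(1)$, and the $i$-th preactivation is $\Gamma(\sqrt p\,e_i\cdot x+o_{\mathbb P}(1))$ in $L^2$.

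The readout vector with entries $\sqrt n\,c_i/\Gamma$ for $i\le M$ has squared norm $O(\sqrt{np})=o(m)$. The readout rule finishes the proof. □

## B Lower Bounds over the Whole Subspace

Throughout this appendix, (H) holds and $\tau=O(1)$. Put
$$\rho_\ell=|\phi^{(\ell)}|,\qquad u_\ell=\frac{(1,\phi^{(\ell)})}{\sqrt{1+\rho_\ell^2}}\in\mathbb S^m.$$
Let $F_u$ be the network with weights $[\theta_0^{(\ell)},G^{(\ell)}]u_\ell$. By homogeneity,
$$f_{\theta(\phi)}=\lambda F_u,\qquad \lambda=\alpha\prod_\ell\sqrt{1+\rho_\ell^2}\ge\alpha.$$
For each fixed $u$, the weights of $F_u$ are i.i.d. standard Gaussian.

With probability tending to one, all entries of $\theta_0$ and the $G^{(\ell)}$ are at most $n$ in absolute value. The weights, $F_u$, and the sum (7) below are then $n^C$-Lipschitz in $u$. Fix a net of $(\mathbb S^m)^L$ with mesh $n^{-C-1}$ and at most $e^{t/2}$ points, where
$$t=C'd\log n.$$
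A bound on these quantities that fails with probability $O(e^{-t})$ for fixed $u$ therefore holds for all $u$, up to $1/n$, with probability tending to one.

### B.1 Stage I: The Noise Cannot Be Cancelled

**Lemma B.1.** *Let $E\supseteq V$ be a deterministic subspace with $\dim E\le\dim V+2$, and let $\Pi$ project onto $E^\perp$. Then $\inf_u\|\Pi F_u\|\ge\nu-o_{\mathbb P}(1)$.*

*Proof.* Fix $u$, and let $s_i$ be the singular values of $\Pi T^*$. Put
$$\omega=p^{-\delta/2}/t,\qquad \Psi^2=\sum_i\min(s_i^2,\omega).$$
Given $T$, the norm $\|\Pi F_u\|$ stochastically dominates $(\sum_i\min(s_i^2,\omega)\xi_i^2)^{1/2}$, with $\xi_i$ independent standard normals. This is a $\sqrt\omega$-Lipschitz function with second moment $\Psi^2$. Thus, with probability at least $1-e^{-t}$,
$$\|\Pi F_u\|\ge\Psi-C\sqrt{\omega t}=\Psi-o(1).$$

Since $\min(r,\omega)\ge r-r^2/\omega$, Lemma A.1 and (2) give
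$$\Psi^2\ge\operatorname{tr}(\Pi\widehat K)-\frac{\|\Pi\widehat K\Pi\|_{\rm HS}^2}{\omega}
\ge\nu^2-o(1)-O_{\mathbb P}\Big(\sqrt{\frac{p^k}{n}}+\frac{p^{-k-1}+n^{-1}}{\omega}\Big).$$
By (1), the errors vanish.

It remains to make the failure probability exponentially small. The event that all $\|W_\ell\|_{\rm op}\le3\sqrt n$ fails with probability $O(e^{-cn})$. On this event, $T$ is $C/\sqrt n$-Lipschitz in the hidden weights, in Hilbert–Schmidt norm. So is $\Psi$, because the vector of singular values is $1$-Lipschitz in that norm.

For fixed $\eta>0$, the part of this event where $\Psi\ge\nu-\eta$ eventually has probability at least $1/2$. Isoperimetry gives $\Psi\ge\nu-\eta-C\sqrt{t/n}$ except with probability $O(e^{-t})$. Apply the net. □

### B.2 Stage II: The Polynomial Barrier at Every Depth

**Lemma B.2.** *Let $g\perp V$ be deterministic with $\|g\|\le1$. With probability tending to one,*
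$$\sup_u|\langle F_u,g\rangle|\le C\Big(\sqrt{\frac{t}{p^{k+1}}}+\frac{t}{\sqrt{np}}\Big).$$

*Proof.* We may assume $g\perp H_0,\dots,H_k$, by discarding odd components when $L=2$. Fix $u$. We have $|\langle F_u,g\rangle|\le\sqrt{2t}\,|Tg|$ except with probability $2e^{-t}$. It therefore suffices to prove, with failure probability $O(e^{-t})$, that
$$|Tg|\le C\big(p^{-(k+1)/2}+\sqrt{t/(np)}\big).\tag{5}$$

The Lipschitz constant $n^{-1/2}$ used above is too large. We gain a factor $p^{-1/2}$ by conditioning on the action of each layer on the mean of its input.

Let $\bar h_\ell=\mathbb E_xh_\ell$ and $e_\ell=\bar h_\ell/|\bar h_\ell|$, with any fixed choice if $\bar h_\ell=0$. Generate the weights from independent standard Gaussian vectors $\xi_\ell$ and matrices $Z_\ell$ by
$$W_1=Z_1,\qquad W_\ell=\xi_\ell e_{\ell-1}^\top+Z_\ell(I-e_{\ell-1}e_{\ell-1}^\top)\quad(\ell\ge2).$$
Each $W_\ell$ is standard Gaussian given the earlier layers, so the joint law is correct.

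Let $\mathcal G$ be the event that $|\xi_\ell|\le2\sqrt n$, $\|Z_\ell\|_{\rm op}\le3\sqrt n$, and $|\bar h_\ell|\ge4^{-\ell}$ for all $\ell$. It fails with probability $O(e^{-cn})$. For the last condition, note that
$$|\bar h_\ell|\ge\frac1n\sum_j\mathbb E_x\sigma\big((W_\ell h_{\ell-1})_j\big).$$
Given earlier layers satisfying the conditions, the right side is $C/\sqrt n$-Lipschitz in $W_\ell$. Its mean is $\pi^{-1/2}\mathbb E_x|h_{\ell-1}|\ge\pi^{-1/2}4^{1-\ell}$.

On $\mathcal G$, each map $x\mapsto h_\ell(x)$ is bounded by $C$ and is $C$-Lipschitz. Poincaré's inequality gives $\operatorname{Cov}_x(h_\ell)\preceq CI/p$.

Fix $\xi$, and let $Z,Z'$ both satisfy $\mathcal G$. Write $\Delta_\ell^2=\mathbb E_x|h_\ell-h'_\ell|^2$, so that $|e_\ell-e_\ell'|\le C\Delta_\ell$. For $\ell\ge2$, the matrix $Z_\ell$ acts only on the centered vector
$$(I-e_{\ell-1}e_{\ell-1}^\top)(h_{\ell-1}-\bar h_{\ell-1}).$$
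For $\ell=1$, we have $\mathbb Exx^\top=I/p$. Hence
$$\Delta_\ell\le C\Delta_{\ell-1}+\frac{C|Z_\ell-Z_\ell'|}{\sqrt{np}},\qquad\text{and so}\qquad \|T-T'\|_{\rm HS}\le\frac{C|Z-Z'|}{\sqrt{np}}.$$

Rotating the input side of $Z_1$ changes neither the means $\bar h_\ell$ nor $\mathcal G$. Lemma A.1(b) thus gives $\mathbb E[|Tg|^2\mathbf 1_{\mathcal G}\mid\xi]\le Cp^{-k-1}$.

Outside a set of $\xi$ of probability $O(e^{-cn})$, we have $\mathbb P(\mathcal G\mid\xi)\ge3/4$. For such $\xi$, the $Z$ satisfying both $\mathcal G$ and $|Tg|\le Cp^{-(k+1)/2}$ have measure at least $1/2$. Isoperimetry in $Z$ proves (5). □

*Proof of the lower bound in Theorem 4.3(i).* Here $t/\sqrt{np}\to0$. Lemmas B.1 and B.2 give, uniformly in $\phi$,
$$R(\phi)\ge\|Q(\lambda F_u-y)\|^2\ge\|Qy\|^2-\lambda\,o_{\mathbb P}(1)+\lambda^2(\nu^2-o_{\mathbb P}(1)).$$
Minimize over $\lambda\ge\alpha$. □

### B.3 Stage III: The Sharp Constant

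Let $u_\ell^\circ$ denote the last $m$ coordinates of $u_\ell$.

**Lemma B.3.** *Let $L=2$, and let $g\perp V$ be deterministic with $\|g\|\le1$. Uniformly in $u$,*
$$|\langle F_u,g\rangle|\le\tau\|g\|_*\,|u_1^\circ||u_2^\circ|+o_{\mathbb P}(1).$$

*Proof.* Again assume $g\perp H_0,\dots,H_k$. Discarding odd components does not change $\|g\|_*$. Put $\chi(w)=\langle g,\sigma(w\cdot x)\rangle$, so that
$$\langle F_u,g\rangle=n^{-1/2}\sum_ja_j\chi(w_j).$$
Set $\epsilon=p^{-1/16}$.

**Step 1: the target sees few directions.** For a subspace $U\subset\mathbb R^p$, let $g_U=\mathbb E[g\mid x_U]$. Start from $U=\{0\}$. Whenever some $w$ satisfies
$$|\langle g-g_U,\sigma(w\cdot x)\rangle|>\epsilon^2|w|/\sqrt p,$$
add $w$ to $U$. Since $\|\sigma(w\cdot x)\|=|w|/\sqrt p$, each addition increases $\|g_U\|^2$ by at least $\epsilon^4$. The process stops with $r=\dim U\le p^{1/4}$.

Write $w=z+w'$ with $z\in U$ and $w'\perp U$. Given $x_U$, the variable $w'\cdot x$ has the law of $|w'||x_{U^\perp}|\xi_1/|\xi|$, where $\xi\sim\mathcal N(0,I_{p-r})$. This is within $C|w'|/p$ of $|w'|\xi_1/\sqrt p$ in $L^2$. Therefore $\mathbb E[\sigma(w\cdot x)\mid x_U]$ is within $C|w'|/p$ of
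$$\frac{|z|}{\sqrt p}\,\psi_{\sqrt p\,z/|w'|}.$$
The stopping condition and (3) now give
$$\sqrt p\,|\chi(w)|\le|z|\min\Big(\|g\|_*,\frac{C|z|}{|w'|}\Big)+C\epsilon^2|w|.\tag{6}$$
When $z=0$ the comparison function is constant, hence orthogonal to $g$. The case $w'=0$ follows by continuity.

**Step 2: separating aligned neurons.** Let $\mathcal C=\{w:|z|\le\epsilon|w'|\}$. Take unit vectors $w\in\mathcal C$ and $v$. By (6), $|\chi|\le C\epsilon^2/\sqrt p$ at both $w$ and $w+\epsilon v$.

The first-order remainder of $\sigma((w+\epsilon v)\cdot x)$ is at most $\sqrt2\,\epsilon|v\cdot x|$. It vanishes unless $|w\cdot x|\le\epsilon|v\cdot x|$. That event has probability at most $C\epsilon$, since the angle between $w+\epsilon v$ and $w-\epsilon v$ is $O(\epsilon)$. By Hölder's inequality,
$$|\chi(w+\epsilon v)-\chi(w)-\epsilon\nabla\chi(w)\cdot v|\le C\epsilon^{5/4}/\sqrt p.$$
By homogeneity, $|\nabla\chi|\le C\epsilon^{1/4}/\sqrt p$ throughout $\mathcal C\setminus\{0\}$.

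Define
$$\chi_0(w)=\chi\big(w'+\min(1,\epsilon|w'|/|z|)\,z\big),\qquad \chi_1=\chi-\chi_0.$$
The inner map is a $2$-Lipschitz retraction onto $\mathcal C$. Thus $\chi_0$ is $\Lambda$-Lipschitz with $\Lambda=C\epsilon^{1/4}/\sqrt p$.

The function $\chi_1$ vanishes on $\mathcal C$. Outside $\mathcal C$ we have $|w|\le2|z|/\epsilon$. Applying (6) to both $\chi$ and $\chi_0$ yields
$$|\chi_1(w)|\le(\|g\|_*+C\epsilon)\,|z|/\sqrt p .$$

If $w$ is within distance one of the complement of $\mathcal C$, then $|w'|\le\sqrt p/2$ or $|z|\ge\epsilon\sqrt p/3$. For standard Gaussian $w$, this has probability at most $\exp(-cp^{7/8})$. Since $\mathbb E\chi^2=\langle g,Kg\rangle$, it follows from (2) that $\mathbb E\chi_0^2\le Cp^{-k-1}$.

**Step 3: the unaligned part is negligible.** For fixed $u$, the quantity $(\sum_j\chi_0(w_j)^2)^{1/2}$ is $\Lambda$-Lipschitz in $W_1$. Its mean is at most $C\sqrt{n/p^{k+1}}$. Except with probability $3e^{-t}$,
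$$\Big|n^{-1/2}\sum_ja_j\chi_0(w_j)\Big|\le C\sqrt{\frac t{p^{k+1}}}+\frac{C\epsilon^{1/4}t}{\sqrt{np}}=o(1).\tag{7}$$
The last equality uses (1) and $t/\sqrt{np}=O(\log p)$. The net makes (7) uniform in $u$.

**Step 4: the aligned neurons share one budget.** Let $n_*=\lceil dp^{-3/4}\rceil$. For fixed $u$, the probability that $n_*$ of the $w_j$ are within distance one of the complement of $\mathcal C$ is at most
$$n^{n_*}\exp(-cn_*p^{7/8})\le e^{-t}.$$
By the net, with probability tending to one, every $u$ has at most $n_*$ neurons outside $\mathcal C$.

For a set $I$ of $n_*$ neurons, the rows of $G^{(2)}$ producing $a_I$ form a standard Gaussian matrix. So do the $n_*r$ projected rows of $G^{(1)}$ producing $z_I=(z_j)_{j\in I}$. Since $n_*(r+\log n)=o(m)$, a union bound over $I$ shows that all these matrices have operator norm at most $(1+o(1))\sqrt m$. The corresponding parts of $\theta_0$ have norm $o(\sqrt m)$. Thus, for all $I$ and $u$,
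$$|z_I|\le\sqrt m\,(|u_1^\circ|+o(1)),\qquad |a_I|\le\sqrt m\,(|u_2^\circ|+o(1)).$$

Choose $I$ to contain the neurons outside $\mathcal C$. By Cauchy–Schwarz,
$$\Big|n^{-1/2}\sum_ja_j\chi_1(w_j)\Big|\le\frac{\|g\|_*+C\epsilon}{\sqrt{np}}\,|a_I||z_I|.$$
Together with (7), this proves the lemma. □

*Proof of the lower bound in Theorem 4.1.* The pair $(f_*,\lambda_*)$ of Section A.2 minimizes $\|Qy-f\|^2+\nu^2\lambda^2$ over the convex set
$$\{(f,\lambda):\lambda\ge\alpha,\ f\in(\lambda-\alpha)\tau\mathcal B\}.$$
Put $g=Qy-f_*$. It is orthogonal to $V$ and has bounded norm. First-order optimality gives $\langle g,f-f_*\rangle\le\nu^2\lambda_*(\lambda-\lambda_*)$ on this set. Taking the supremum over $f$ and using $(\lambda-\lambda_*)^2\ge0$, we obtain
$$2\langle y,g\rangle-\|g\|^2-2(\lambda-\alpha)\tau\|g\|_*+\nu^2\lambda^2\ge J\qquad(\lambda\ge\alpha).\tag{8}$$

Every point of the subspace satisfies
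$$\lambda|u_1^\circ||u_2^\circ|=\alpha\rho_1\rho_2\le\lambda-\alpha.$$
Split its residual along $E=V+\operatorname{span}\{y,g\}$ and $E^\perp$. Lemmas B.1 and B.3 and inequality (8) give
$$R(\phi)\ge2\langle y-\lambda F_u,g\rangle-\|g\|^2+\lambda^2\|\Pi F_u\|^2\ge J-(\lambda+\lambda^2)\,o_{\mathbb P}(1).$$
This settles the range $\lambda\le2\sqrt J/\nu$. For larger $\lambda$, Lemma B.1 alone gives $R(\phi)\ge\lambda^2\|\Pi F_u\|^2\ge J$ with probability tending to one. □

## C Consequences and the Connectivity Threshold

### C.1 Proofs of the Corollaries

*Corollary 4.2.* The variable $X=\sqrt p\,e\cdot x$ converges to a standard normal, together with all its moments. For $z$ along $e$, $\psi_z$ is a $\sqrt2$-Lipschitz function of $X$, and
$$\psi_z=\varrho^{-1}\,\mathbb E_\xi\,\sigma\big(\varrho X+\sqrt{1-\varrho^2}\,\xi\big),\qquad \varrho^2=\frac{|z|^2}{|z|^2+p}.$$
Modulo constants this family is precompact, so its distances to polynomials of degree at most $k$ converge uniformly to their Gaussian values. The squared Hermite coefficients of $\sigma$ are the $b_s$. Hence, uniformly in $z$,
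$$\|Q\psi_z\|^2=\sum_{s>k}b_s\varrho^{2s-2}+o(1)\le\nu^2+o(1).$$
It follows that $\|f\|\le(\nu+o(1))\|f\|_{\mathcal B}$. Also $Qy\in\mathcal B$ and $\|Qy\|\to\nu$. Therefore
$$J=\nu^2\min_{0\le c\le1}\big\{(1-c)^2+(\alpha+c/\tau)^2\big\}+o(1).$$
The minimizer is $c=\tau(\tau-\alpha)_+/(1+\tau^2)$. The formula for $d^*$ follows because $R_d^*$ is nonincreasing in $d$ for nested subspaces. □

*Corollary 4.4.* We first show that $Y_{s,e}$ is sparse for even $s$. For even $j$ we have $S^{(j)}(0)\ne0$, and
$$h^{-j}\sum_{i=0}^j(-1)^{j-i}\binom jiS(ihX)=S^{(j)}(0)X^j+O(h|X|^{j+1}).$$
Moreover, $S(z\cdot x)=\mathbb E_w\sigma((z+w)\cdot x)$ for standard Gaussian $w$. When $|z|=O(\sqrt p)$, sampling $w$ shows that this function is sparse. So every even polynomial in $X$ of fixed degree with bounded coefficients is sparse.

Now let $d=p^{b+o(1)}$ with $b>1$ not an integer. If $b<(\gamma+1)/2$, Theorem 4.3(i) gives $R_d^*\to1$ for $b<s$ and $R_d^*\to0$ for $b>s$. If $b>(\gamma+1)/2$, part (ii) gives $R_d^*\to0$. □

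### C.2 Proof of Theorem 4.5

Here $R(0)=1$. Write $G_W$ and $G_a$ for the two row blocks of the global matrix.

**The barrier in (b).** Let $d\le(1-\varepsilon)n$. With probability tending to one, $|G_a\phi|\ge c\sqrt n\,|\phi|$ for all $\phi$, and each neuron's block of $G_W$ has operator norm at most $3\sqrt n$.

Throughout the ball $|\phi|\le n^{-1/2}$, each $w_j$ therefore moves by at most $3$. Put $\hat w_j=w_j/|w_j|$. Gaussian tail bounds at initialization give, uniformly over the ball and over $i\ne j$,
$$|w_j|=(1+o(1))\sqrt p,\qquad |\hat w_i\cdot\hat w_j|,\ |\hat w_j\cdot e|\le\vartheta:=C\sqrt{\log p/p}.$$
Since $\gamma<s/2$, we have $n\vartheta^s\to0$.

The Gram matrix of the neurons has entries $|w_i||w_j|\kappa(\hat w_i\cdot\hat w_j)/p$. Every term of the power series of $\kappa$ gives a positive semidefinite matrix. The term of degree $s$ has $b_s>0$ and is diagonally dominant, with off-diagonal row sums $o(1)$. Thus the network output $f$ satisfies
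$$\|f\|\ge c|a|/\sqrt n.$$

The projection of $\sigma(w_j\cdot x)$ onto $H_s$ is a bounded multiple of $Y_{s,\hat w_j}$. The facts in Section A.1 give $|\langle\sigma(w_j\cdot x),y\rangle|\le C\vartheta^s$, and hence $|\langle f,y\rangle|\le C|a|\vartheta^s$. Throughout the ball,
$$R(\phi)\ge1+c|a|^2/n-C|a|\vartheta^s\ge1-o(1).$$
On its boundary $|a|\ge c$, so $n\vartheta^s\to0$ forces $R>1$. The component of zero is confined to the ball.

**The remaining claims.** Fix $\eta\in(0,1/2)$, and approximate the sparse target within $\eta$ by $\sum_{i\le M}c_i\sigma(\sqrt p\,e_i\cdot x)$. Put $\Gamma=(n/p)^{1/4}$. Let $v_W$ have rows $\Gamma\sqrt p\,e_i$ and let $v_a$ have entries $\sqrt n\,c_i/\Gamma$ for $i\le M$, with zeros elsewhere. Both have squared norm $O(\sqrt{np})$.

For (a), apply Lemma A.2 to $(v_W,v_a)$. The noise level tends to zero, and the noises in the two layers are independent. The calculation in Section A.3 gives risk at most $\eta^2+o_{\mathbb P}(1)$.

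For (c), use the construction of Section A.3. Move the first layer while $a=0$, which keeps $R=1$. Then move the readout along a segment. The risk is convex on this segment, so it stays at most one.

For the second half of (b), let $d\ge(1+\varepsilon)n$. The kernel of $G_a$ has dimension at least $\varepsilon n\gg\sqrt{np}$, and $G_W$ is standard Gaussian on it. Steer by $v_W$ within this kernel, which keeps $R=1$.

Next move by $r\phi'$ for $0\le r\le1$, where $\phi'$ is the least-norm solution of $G_a\phi'=v_a$. We have $|\phi'|=O_{\mathbb P}(1/\Gamma)$, and $\phi'$ is independent of $G_W$. Each of the first $M$ neurons therefore moves by only $o_{\mathbb P}(\sqrt p)$, while the readout is exactly $rv_a$. The output is $r\tilde f_r$, where $\sup_r\|\tilde f_r-y\|\le\eta+o_{\mathbb P}(1)$. Consequently,
$$\|r\tilde f_r-y\|\le1-r+r(\eta+o_{\mathbb P}(1)).$$
With probability tending to one, the path stays in $\{R\le1\}$ and ends at risk at most $\eta^2+o(1)$. Let $\eta\to0$. □
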